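\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Scalar Approach to Linear Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The success of a backdoor attack on a linear model is determined by the score that the model gives to a triggered input. For ridge least squares on Gaussian data with $p/n\to c$, Flynn and Granziol showed that this score is asymptotically normal, and found its mean and variance through deterministic equivalents for a spiked resolvent and its square. We give a short proof of their theorem from the rotation invariance of the Gaussian law and the law of large numbers. The features orthogonal to the trigger multiply the squared loss by a constant, the value of a continued fraction. What remains is a ridge regression in one variable. Its minimiser gives the mean, and the derivative of its minimum in the ridge parameter gives the variance. The proof covers the full parameter range, also yields almost sure alignment with the trigger, and assumes no result from random matrix theory.
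\end{abstract}

\section{Introduction}

In a backdoor attack, an adversary adds a fixed trigger to some training inputs and changes their labels, so that the trained model responds to the trigger at test time \citep{gu}. \citet{fg} solved a Gaussian model of this attack on ridge regression. Their main theorem gives the limiting law of the poisoned score in terms of the poisoning rate, the trigger norm, the ridge parameter and the aspect ratio. The purpose of this paper is to prove that theorem by elementary means.

\paragraph{AI theory motivation.}
The original proof starts from the deterministic equivalents for Wishart resolvents in \citet{cl}. It extends them to the spiked resolvent by a rank-three Woodbury expansion, makes a separate calculation for the squared resolvent, and then applies leave-one-out estimates and Burkholder's inequality. \citet{fgks} go on to general covariances and convex losses, in a model without intercept, and take as input the general asymptotic theorem of \citet{loureiro}. \citet{seddik} reduce a related poisoning model to a few coordinates, but they minimise the population loss, so the aspect ratio plays no part. We know of no earlier proof of the theorem that does without a high-dimensional limit theorem as input.

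\paragraph{RMT theory motivation.}
The three ideas we use are all known. That many weak features act as an extra ridge penalty on a few strong ones was studied by \citet{kobak} and \citet{richards}. Our continued fraction comes from the bidiagonalisation of \citet{gk}, whose law for Gaussian matrices appears in \citet{silverstein} and \citet{de}. \citet{duy} used that model to prove almost sure convergence of the spectral measure to the Mar\v{c}enko--Pastur law, and \citet{dt} and \citet{pt} used it to analyse linear solvers. Our Lemma~\ref{lem:noise} is a known statement of this kind, and we prove it in full. Finally, differentiating a limit in the ridge parameter is standard \citep[e.g.][]{dw}, and the concavity argument by which we justify it is known in statistical mechanics as Griffiths' lemma. Our contribution is to combine these ideas so that no spiked matrix has to be analysed.

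\section{Contributions and Results in brief}

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black,title=Takeaway I: One coordinate is enough]
Fitting the $p-1$ features orthogonal to the trigger multiplies the squared loss by a constant $\ell\in(0,1)$, asymptotically. This constant does not depend on the attack.
\end{tcolorbox}

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black,title=Takeaway II: The variance is a derivative]
The variance of the poisoned score is the derivative of the optimal training objective in the ridge parameter. The formula of Flynn and Granziol is the chain rule through $\ell$.
\end{tcolorbox}

\paragraph{Framework and scope.}
We allow every $c\in(0,\infty)$, $\lambda>0$ and $\theta\in[0,1]$, and every bounded sequence of triggers. Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the results and Section~\ref{sec:sketch} outlines the argument. The complete proofs are in the Appendix.

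\section{Model and assumptions}\label{sec:model}

The three assumptions are those of \citet{fg}.

\begin{assumption}[Clean data]\label{ass:clean}
The matrix $X=[x_1,\dots,x_n]\in\RR^{p\times n}$ has independent $\NN(0,1)$ entries. The labels $y_1,\dots,y_n$ are independent uniform signs, independent of $X$.
\end{assumption}

\begin{assumption}[Poisoning mechanism]\label{ass:poison}
Each sample with $y_i=-1$ is selected with probability $\theta\in[0,1]$, independently of the other samples and of $X$. Let $u\in\{0,1\}^n$ mark the selected samples. For a deterministic trigger $v\in\RR^p$, the training data are $X^{\rm pois}=X+vu^\top$ and $y^{\rm pois}=y+2u$.
\end{assumption}

\begin{assumption}[High-dimensional regime]\label{ass:dim}
As $n\to\infty$, we have $p/n\to c\in(0,\infty)$ and $\|v\|=O(1)$, while $\theta$ and $\lambda>0$ stay fixed.
\end{assumption}

\paragraph{Model.}
The ridge estimator with unpenalised intercept is
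\begin{equation}\label{eq:ridge}
(\hat\beta,\hat b_0)=\operatorname*{arg\,min}_{\beta,\,b_0}\ \frac1n\sum_{i=1}^n\big(\beta^\top x_i^{\rm pois}+b_0-y_i^{\rm pois}\big)^2+\lambda\|\beta\|^2 .
\end{equation}
Subtracting population means gives $r=u-\frac\theta2\one$, $\widetilde X=X+vr^\top$ and $\widetilde w=y^{\rm pois}-\theta\one$. \citet{fg} compute with
\begin{equation}\label{eq:pop}
\hat\beta=\tfrac1n\big(\tfrac1n\widetilde X\widetilde X^\top+\lambda I\big)^{-1}\widetilde X\widetilde w .
\end{equation}
At finite $n$ this differs from \eqref{eq:ridge}, where the intercept subtracts sample means. We treat both versions together, since each is the unique minimiser of
\begin{equation}\label{eq:J}
J_\lambda(\beta)=\tfrac1n\big\|H^\top(\widetilde w-\widetilde X^\top\beta)\big\|^2+\lambda\|\beta\|^2
\end{equation}
for a deterministic $H\in\RR^{n\times N}$ with orthonormal columns. For \eqref{eq:ridge}, take $N=n-1$ and $HH^\top=I-\frac1n\one\one^\top$. For \eqref{eq:pop}, take $N=n$ and $H=I$.

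\section{Main result}\label{sec:main}

Let $x_0\sim\NN(0,I_p)$ be independent of the training data. For $z<0$ put
\[
m(z)=\frac{1-c-z-\sqrt{(1-c-z)^2-4cz}}{2cz},\qquad \tilde m(z)=c\,m(z)-\frac{1-c}{z},
\]
and let $\tau^2=\|v\|^2\,\frac\theta2(1-\frac\theta2)$. The following are Theorem~4.1 and Proposition~4.4 of \citet{fg}. They hold for either version of $\hat\beta$.

\begin{theorem}[Asymptotic distribution under poisoning]\label{thm:main}
Under Assumptions \ref{ass:clean}--\ref{ass:dim},
\begin{equation}\label{eq:law}
\hat\beta^\top(x_0+v)\ \xrightarrow{\ d\ }\ \NN(\mu,\sigma^2),
\end{equation}
where
\begin{align}
\mu&=C\|v\|^2,\qquad
C=\frac{\theta(1-\theta)\,m(-\lambda)}{\big(1+c\,m(-\lambda)\big)\big(2+\|v\|^2\theta(1-\frac\theta2)(1-\lambda m(-\lambda))\big)},\label{eq:mu}\\
\sigma^2&=\big(\tilde m(-\lambda)-\lambda\tilde m'(-\lambda)\big)
\bigg[1-\theta^2+\bigg(\frac{1+c^{-1}\tau^2}{\big(1+c^{-1}\tau^2(1-\lambda\tilde m(-\lambda))\big)^2}-1\bigg)\frac{\theta(1-\theta)^2}{2-\theta}\bigg].\label{eq:sigma}
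\end{align}
More precisely, $\hat\beta^\top v-\mu\to0$ and $\|\hat\beta\|^2-\sigma^2\to0$ almost surely.
\end{theorem}

\begin{remark}[Varying trigger norm]\label{rem:vary}
If $\|v\|$ varies with $n$, so do $\mu$ and $\sigma$. We prove that the score has the law of $\mu+\sigma Z+o(1)$, where $Z\sim\NN(0,1)$ and the error tends to zero almost surely. This is the meaning of \eqref{eq:law} when $\|v\|$ has no limit.
\end{remark}

\begin{proposition}[Alignment with poisoning vector]\label{prop:align}
Under Assumptions \ref{ass:clean}--\ref{ass:dim}, if $a\in\RR^p$ is deterministic and $\|a\|=O(1)$, then $\hat\beta^\top a-C\,v^\top a\to0$ almost surely.
\end{proposition}

\section{Proof sketch}\label{sec:sketch}

\paragraph{Methods.}
We work with the minimum $F_n(\lambda)=\min_\beta J_\lambda(\beta)$. The only matrix identity needed is the formula for the minimum of a ridge objective (Lemma~\ref{lem:value}).

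\paragraph{Step 1: Rotation.}
Take the trigger direction as the first coordinate. The other $p-1$ features are then Gaussian noise, independent of the first feature $g$ and of the labels $w$.

\paragraph{Step 2: Fitting the noise.}
The minimum of a ridge regression of a unit vector on noise can be written in terms of the minimum of a smaller problem of the same kind. Iterating gives a continued fraction with chi-squared coefficients. By the law of large numbers it converges to
\[
\ell=\cfrac{\lambda}{\lambda+\cfrac{c\lambda}{\lambda+\cfrac{\lambda}{\lambda+\cfrac{c\lambda}{\lambda+\cdots}}}}=\lambda\tilde m(-\lambda).
\]

\paragraph{Step 3: Mean of the poisoned score.}
Once the noise is fitted, the objective for the first coefficient $t$ is asymptotically $\ell\|w-tg\|^2+\lambda t^2$. Minimising this quadratic gives $\mu$, and also the limit $F$ of $F_n$.

\paragraph{Step 4: Variance and Gaussian limit.}
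The function $F_n$ is concave with slope $\|\hat\beta\|^2$, so $\|\hat\beta\|^2$ approaches $F'(\lambda)=\sigma^2$. Given the training data, the score is exactly $\NN(\hat\beta^\top v,\|\hat\beta\|^2)$.

\section{Discussion}

The table shows what replaces each part of the original argument.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Task & \citet{fg} & This paper\\
\midrule
Unpoisoned data & Cited deterministic equivalents & A scalar recursion, proved here\\
Spike & Woodbury with a $3\times3$ inverse & A choice of coordinates\\
Mean & Leave-one-out expansion & Minimising a scalar quadratic\\
Variance & Equivalent for the squared resolvent & Differentiating its minimum\\
Concentration & Burkholder's inequality & Law of large numbers\\
\bottomrule
\end{tabular}
\end{center}

Flynn and Granziol consider differentiating their resolvent equivalent, and reject this because a small error need not have a small derivative. Concavity removes that difficulty for $F_n$. The derivative also comes out directly in the form \eqref{eq:sigma}: the first factor is $d\ell/d\lambda$ and the square bracket is $dF/d\ell$.

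\section{Limitations}

The formulas are due to Flynn and Granziol, and only the route to them is new. We use exact rotation invariance, so the proof is specific to the isotropic Gaussian features assumed in the theorem. Resolvent methods are better suited to other distributions and covariances. We keep $\lambda>0$ fixed as $n\to\infty$ and give no rate of convergence.

\section{Conclusion}

The poisoned ridge problem is asymptotically a regression on one feature, with its squared loss rescaled by a constant. The mean, the variance and the alignment all follow from that scalar problem.

\appendix
\section{Appendix}

\subsection{Proof of Results}

Write $Y_n\simeq Y_n'$ when $Y_n-Y_n'\to0$ almost surely. We use the law of large numbers (LLN) in the following form. If $S_n$ is a sum of $O(n)$ independent centred variables with uniformly bounded fourth moments, then $\EE(S_n/n)^4=O(n^{-2})$, so $S_n/n\simeq0$ by the Borel--Cantelli lemma. This holds however the samples for different $n$ are coupled.

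Set $\ell=\lambda\tilde m(-\lambda)$ and $q=(1-\ell)/c$, and abbreviate $m=m(-\lambda)$. By the definitions in Section~\ref{sec:main},
\[
\ell=1-c+c\lambda m=\tfrac12\Big(1-c-\lambda+\sqrt{(1-c-\lambda)^2+4\lambda}\Big).
\]
Thus $\ell$ is the only nonnegative root of
\begin{equation}\label{eq:ell}
(1-\ell)(\lambda+\ell)=c\,\ell ,
\end{equation}
and $0<\ell<1$. Moreover,
\begin{equation}\label{eq:q}
q=1-\lambda m=\frac{\ell}{\lambda+\ell}=\frac{m}{1+cm}.
\end{equation}
The first two equalities restate the two preceding displays. They give $m=q/\ell$, and the third then follows from $\ell+cq=1$.

For any matrix $A$, write $P_A=(I+A^\top A/\lambda)^{-1}$, so that $0\prec P_A\preceq I$. We need two lemmas, which are proved at the end.

\begin{lemma}[Minimum of a ridge objective]\label{lem:value}
If $M$ is positive definite, then
\[
\min_\gamma\big\{\|h-A^\top\gamma\|^2+\gamma^\top M\gamma\big\}=h^\top(I+A^\top M^{-1}A)^{-1}h .
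\]
In particular, for $M=\lambda I$ the minimum is $h^\top P_Ah$.
\end{lemma}

\begin{lemma}[Fitting noise]\label{lem:noise}
Let $A\in\RR^{d\times N}$ have independent $\NN(0,1/n)$ entries, with $d/n\to c$ and $N/n\to1$. Let $(h,h')$ be a pair of vectors in $\RR^N$, independent of $A$, whose norms are almost surely bounded in $n$. Then $h^\top P_Ah'\simeq\ell\,h^\top h'$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:align}}

\begin{proof}
Choose a deterministic orthogonal matrix $[e,V]\in\RR^{p\times p}$ with $v=\|v\|e$, and write $\beta=te+V\gamma$. Put
\[
w=\frac{H^\top\widetilde w}{\sqrt n},\qquad g=\frac{H^\top(X^\top e+\|v\|r)}{\sqrt n},\qquad A=\frac{V^\top XH}{\sqrt n}.
\]
Since $V^\top v=0$, the objective \eqref{eq:J} becomes
\begin{equation}\label{eq:split}
J_\lambda=\|w-tg-A^\top\gamma\|^2+\lambda\|\gamma\|^2+\lambda t^2 .
\end{equation}
By rotation invariance, $A\in\RR^{(p-1)\times N}$ has independent $\NN(0,1/n)$ entries and is independent of $(X^\top e,y,u)$, hence of $(w,g)$.

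The pairs $(\widetilde w_i,\ x_i^\top e+\|v\|r_i)$ are i.i.d.\ and centred, with moments of every order bounded in $n$. Here $y_i^{\rm pois}$ is a sign with mean $\theta$, $u_i$ is Bernoulli with mean $\theta/2$, and $u_i\widetilde w_i=(1-\theta)u_i$. The LLN therefore gives
\begin{equation}\label{eq:lln}
\|w\|^2\simeq1-\theta^2,\qquad \|g\|^2\simeq1+\tau^2,\qquad g^\top w\simeq\rho:=\tfrac12\theta(1-\theta)\|v\| .
\end{equation}
This holds for both choices of $H$, because the term $\frac1n\one\one^\top$ in $HH^\top$ contributes only products of sample means, which tend to zero.

By Lemma~\ref{lem:value}, minimising \eqref{eq:split} over $\gamma$ leaves the scalar quadratic
\begin{equation}\label{eq:scalar}
(w-tg)^\top P_A(w-tg)+\lambda t^2 .
\end{equation}
By Lemma~\ref{lem:noise}, \eqref{eq:lln} and \eqref{eq:q}, its minimiser satisfies
\begin{equation}\label{eq:t}
\hat t=\frac{g^\top P_Aw}{\lambda+g^\top P_Ag}\simeq\frac{\ell\rho}{\lambda+\ell(1+\tau^2)}=\frac{q\rho}{1+q\tau^2}=C\|v\| .
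\end{equation}
Hence $\hat\beta^\top v=\hat t\,\|v\|\simeq\mu$. This is the only case needed for Theorem~\ref{thm:main}.

For general $a$ we have $\hat\beta^\top a=\hat t\,e^\top a+a^\top V\hat\gamma$, and it remains to show that the last term vanishes. For a fixed orthogonal $O$, replacing $A$ by $OA$ in \eqref{eq:split} preserves the law of $(w,g,A)$ and turns $\hat\gamma$ into $O\hat\gamma$. So $\hat\gamma$ is spherically symmetric in $\RR^{p-1}$. Also $\lambda\|\hat\gamma\|^2\le J_\lambda(0)=\|w\|^2\le4$. A coordinate of a uniform unit vector in $\RR^{p-1}$ has fourth moment $3/(p^2-1)$, so $\EE(a^\top V\hat\gamma)^4=O(n^{-2})$. The Borel--Cantelli lemma gives $a^\top V\hat\gamma\simeq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The minimum of \eqref{eq:scalar} is $F_n(\lambda)=w^\top P_Aw-\hat t\,g^\top P_Aw$. Put $K=\theta(1-\theta)^2/(2-\theta)$, so that $\rho^2=K\tau^2$. For each fixed $\lambda>0$, Lemma~\ref{lem:noise}, \eqref{eq:lln} and \eqref{eq:t} give
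\begin{equation}\label{eq:F}
F_n(\lambda)\simeq F(\lambda):=\ell\Big(1-\theta^2-\frac{q\rho^2}{1+q\tau^2}\Big)
=(1-\theta^2-K)\,\ell+\frac{K\ell}{1+c^{-1}\tau^2(1-\ell)} .
\end{equation}
The last expression depends on $\lambda$ only through $\ell=\lambda\tilde m(-\lambda)$. By the chain rule,
\[
F'(\lambda)=\big(\tilde m(-\lambda)-\lambda\tilde m'(-\lambda)\big)\bigg[1-\theta^2-K+\frac{K(1+c^{-1}\tau^2)}{\big(1+c^{-1}\tau^2(1-\ell)\big)^2}\bigg]=\sigma^2 .
\]

Fix $0<\varepsilon<\lambda/2$. The minimiser $\hat\beta$ at $\lambda$ satisfies $F_n(\lambda\pm\varepsilon)\le J_{\lambda\pm\varepsilon}(\hat\beta)=F_n(\lambda)\pm\varepsilon\|\hat\beta\|^2$, that is,
\[
\frac{F_n(\lambda+\varepsilon)-F_n(\lambda)}{\varepsilon}\ \le\ \|\hat\beta\|^2\ \le\ \frac{F_n(\lambda)-F_n(\lambda-\varepsilon)}{\varepsilon}.
\]
The function $F$ is jointly smooth in $(\lambda,\|v\|)$ and $\|v\|$ is bounded, so $|F''|\le D$ on $[\lambda/2,2\lambda]$ for a constant $D$ independent of $n$. Applying \eqref{eq:F} at $\lambda$ and $\lambda\pm\varepsilon$ shows that, almost surely,
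\[
\limsup_n\big|\,\|\hat\beta\|^2-F'(\lambda)\big|\le D\varepsilon .
\]
Letting $\varepsilon\to0$ along a sequence gives $\|\hat\beta\|^2\simeq\sigma^2$.

Finally, $x_0$ is standard Gaussian and independent of $\hat\beta$. So the score has the same law as $\hat\beta^\top v+\|\hat\beta\|Z$, with $Z\sim\NN(0,1)$ independent of the training data. By \eqref{eq:t} and the limit just proved, $\hat\beta^\top v+\|\hat\beta\|Z\simeq\mu+\sigma Z$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:value}}

\begin{proof}
Let $\delta=(I+A^\top M^{-1}A)^{-1}h$ and $\gamma=M^{-1}A\delta$. Then $h-A^\top\gamma=\delta$ and $M\gamma=A\delta$, so the gradient of the convex objective vanishes at $\gamma$. The value there is $\delta^\top\delta+\delta^\top A^\top\gamma=\delta^\top h$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
By polarisation and scaling, it suffices to treat $h'=h$ with $\|h\|=1$. Complete $h$ to an orthogonal matrix $[h,U]$, chosen as a measurable function of $h$, and put
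\[
\xi=Ah,\qquad A_1=(AU)^\top,\qquad h_1=\xi/\|\xi\| .
\]
In this basis, $\|h-A^\top\gamma\|^2=(1-\xi^\top\gamma)^2+\|A_1\gamma\|^2$. Apply Lemma~\ref{lem:value} twice, the second time to the one-column matrix $\xi$:
\begin{equation}\label{eq:step}
h^\top P_Ah=\min_\gamma\big\{(1-\xi^\top\gamma)^2+\gamma^\top(\lambda I+A_1^\top A_1)\gamma\big\}
=\frac{\lambda}{\lambda+\|\xi\|^2\,h_1^\top P_{A_1}h_1}.
\end{equation}
By rotation invariance, $[\xi,A_1^\top]=A[h,U]$ has independent $\NN(0,1/n)$ entries. Hence $n\|\xi\|^2\sim\chi^2_d$, and $A_1$ is an $(N-1)\times d$ Gaussian matrix independent of the unit vector $h_1$.

The step can therefore be repeated any fixed number of times once $n$ is large. Starting from $(A_0,h_0)=(A,h)$, it produces pairs $(A_j,h_j)$ such that $s_j=h_j^\top P_{A_j}h_j\in[0,1]$ and $\alpha_j=\|A_jh_j\|^2$ satisfy
\[
s_j=\frac{\lambda}{\lambda+\alpha_js_{j+1}},\qquad n\alpha_{2j}\sim\chi^2_{d-j},\qquad n\alpha_{2j+1}\sim\chi^2_{N-j-1}.
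\]
By the LLN, $\alpha_{2j}\simeq c$ and $\alpha_{2j+1}\simeq1$ for each fixed $j$. With these limiting coefficients, two steps of the recursion compose to
\[
\phi(s)=\frac{\lambda}{\lambda+c\lambda/(\lambda+s)}=\frac{\lambda+s}{\lambda+s+c}.
\]
For fixed $k$, the recursion expresses $s_0$ as a function of $(\alpha_0,\dots,\alpha_{2k-1},s_{2k})\in[0,\infty)^{2k}\times[0,1]$ that is uniformly continuous on bounded sets. Thus $s_0\simeq\phi^{\circ k}(s_{2k})$, where $\phi^{\circ k}$ is the $k$th iterate. Since $\phi$ is increasing, almost surely
\[
\phi^{\circ k}(0)\le\liminf_n s_0\le\limsup_n s_0\le\phi^{\circ k}(1)\qquad\text{for every }k .
\]
The map $\phi$ is continuous and sends $[0,1]$ into itself, so the two outer sequences are monotone in $k$ and converge to fixed points in $[0,1]$. The fixed-point equation of $\phi$ is \eqref{eq:ell}, whose only nonnegative root is $\ell$. Therefore $h^\top P_Ah=s_0\to\ell$ almost surely.
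\end{proof}

\end{document}
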